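# Wavelet penalized likelihood without a sup-norm constraint: exact and pointwise adaptivity in generalized partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gannaz (2011) estimated a generalized partially linear model by maximizing a likelihood with an $\ell^1$ penalty on wavelet coefficients, under a sup-norm constraint that she could not remove. We show that the constraint is unnecessary once the finest $O(\log\log n)$ levels are left out: the unconstrained maximizer is bounded by itself. This holds without sub-Gaussian tails, on irregular designs and for discontinuous functions. The $\ell^1$ estimator satisfies an oracle inequality simultaneously at all points, although the Hessian may be far from diagonal. In particular it is adaptive and exactly rate minimax in sup-norm. A sorted version of the penalty attains the quadratic rate $n^{-s/(2s+1)}$, without a logarithm and without the restriction $s>1/2$. With either penalty, the linear coefficients are asymptotically normal and efficient under non-polynomial covariate trends. Two counterexamples show why both ends of the range of penalized levels must be restricted.

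## 1 Introduction

We observe independent responses $Y_1,\dots,Y_n$ with densities
$$\exp\{y\eta_i-b(\eta_i)\}$$
with respect to a nondegenerate measure. The function $b$ is known and finite on $\mathbb R$, and a known dispersion parameter is absorbed by rescaling. In the generalized partially linear model (GPLM),
$$\eta_i=X_i^T\beta_0+f_0(t_i),$$
where $X_i\in\mathbb R^p$ and $t_i\in[0,1)$ are observed. Both $\beta_0$ and $f_0$ are to be estimated. The case $p=0$ is the generalized functional model.

Mammen and van de Geer (1997) obtained optimal rates for both parts with a Sobolev penalty of known order, and Wang, Liu, Liang and Carroll (2011) treated additive splines. Gannaz (2011, Theorem 2) introduced adaptivity through an $\ell^1$ wavelet penalty. Her theorem gives the rate $(\log n/n)^{s/(2s+1)}$ in quadratic norm over Besov balls with $s>1/2$, and root-$n$ consistency for $\beta_0$ when the covariates have polynomial trends. It uses an equidistant design, sub-Gaussian responses and the constraint $\|f\|_\infty\le C_\infty$. Her paper leaves open the constraint, exponential tails, other trends, other designs and efficiency.

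Other results cover parts of the problem. Wang, Brown and Cai (2011) treat Gaussian responses by differencing. Without a linear part, Kolaczyk and Nowak (2005) obtain rates with a logarithmic loss. Brown, Cai and Zhou (2010) obtain global and pointwise adaptivity by binning equidistant observations. They lose a logarithm when the Besov index $\pi$ is below 2, and binning requires neighbouring responses to have nearly the same law, which fails in a GPLM. Orthogonal scores (Gao and Hastie, 2021; Bonhomme, Jochmans and Weidner, 2024) estimate $\beta_0$ once a nuisance estimator is supplied.

General Lasso theory meets two obstacles here. First, van de Geer (2008) and Bach (2010) control the curvature of the likelihood through a sparsity condition involving the sup-norm of the dictionary, which is large for fine wavelets. See van de Geer (2020) for the special case of a total variation penalty. Second, coordinatewise bounds rely on near orthogonality (Lounici, 2008), whereas the weights $\ddot b(\eta_i)$ may oscillate at every scale. Sup-norm stability under such weights is known for linear series estimators (Huang, 2003; Chen and Christensen, 2015), which are not adaptive.

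We remove both obstacles. A nonlinear maximum principle shows that the unconstrained estimator is bounded, whatever the growth of $b$. A weighted energy estimate then gives a pointwise oracle inequality with no incoherence condition. To our knowledge these two results are new. Combined with known arguments, they give a single concave program that is exactly rate adaptive for $f_0$ and efficient for $\beta_0$.

Section 2 defines the estimators and states the results. Section 3 discusses computation and gives the counterexamples. The remaining proofs are in the Appendix.

## 2 Assumptions and estimation scheme

We identify $[0,1)$ with the circle, with distance $d$. We write $P_n$ for the average over $i=1,\dots,n$, and set $\|F\|_n^2=P_nF^2$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_q$ is the norm of $L^q$ or $\ell^q$.

### 2.1 Penalized maximum likelihood

For a wavelet space $V$ specified below, let $(\hat\beta,\hat f)$ maximize
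$$K_n(\beta,f)=P_n\big[Y(X^T\beta+f)-b(X^T\beta+f)\big]-\mathrm{Pen}(f) \tag{1}$$
over the whole of $\mathbb R^p\times V$.

### 2.2 Wavelet expansion and penalties

Let $\varphi,\psi$ be a continuously differentiable orthonormal scaling function and wavelet, supported in $[-S,S]$ with $S\ge1$, and with $\sum_k\varphi(\cdot-k)=1$. Their periodized versions are $\varphi_{jk},\psi_{jk}$. Let $\Pi_j$ be the $L^2$ projection on $V_j=\mathrm{span}_k\{\varphi_{jk}\}$.

Put $j_0=\lceil\sqrt{\log n}\rceil$. Let $m=2^{j_1}$ be the largest power of two not exceeding $n/\log^2n$, and let $V=V_{j_1}$. Its basis consists of the $\varphi_{j_0k}$ and the $\psi_{jk}$ with $j_0\le j<j_1$. If $|\theta_j|_{(1)}\ge|\theta_j|_{(2)}\ge\cdots$ are the ordered absolute wavelet coefficients of $f$ at level $j$, set
$$\mathrm{Pen}(f)=\sum_{j=j_0}^{j_1-1}\sum_{k=1}^{2^j}\lambda_{jk}|\theta_j|_{(k)} .$$
With $\lambda=A\sqrt{\log n/n}$ for a constant $A$, we consider two choices:
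$$\text{(L)}\quad\lambda_{jk}=\lambda,\qquad\qquad\text{(S)}\quad\lambda_{jk}=A\sqrt{\frac{1+\log(2^j/k)}{n}} .$$
Choice (L) is the $\ell^1$ penalty of Gannaz. Choice (S) applies the sorted $\ell^1$ norm of Bogdan et al. (2015) level by level, as a convex analogue of the penalties of Birgé and Massart (2001). In both cases $\lambda_{jk}\le\lambda$ for large $n$.

For $s>0$ and $0<\pi\le\infty$, the Besov ball $\mathcal B^s_\pi(L)$ is defined by
$$\|\theta_j\|_\pi\le L2^{-j(s+1/2-1/\pi)}\quad\text{for all }j\ge0.$$
It contains the balls with any third index. When $s>1/\pi$ we use the continuous representative.

### 2.3 Assumptions and asymptotic minimaxity

For a constant $B\ge2$, we assume the following.

**(A1)** $\|f_0\|_\infty\le B$ and $\max_i|X_i^T\beta_0|\le B$.

**(A2)** Every arc of length $\ell\ge\ell_n:=B\log n/n$ contains between $n\ell/B$ and $Bn\ell$ design points.

**(A3)** For all $v\in\mathbb R^p$ and $u\in V$, we have $\|X^Tv\|_n^2\le B\|v\|^2$ and $\|X^Tv-u\|_n^2\ge\|v\|^2/B$.

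Assumption (A1) concerns only the true parameters. In the binomial and Poisson models, bounded predictors are also implicit in the upper and lower variance bounds used by Gannaz.

Assumption (A2) holds for equidistant points. For large $B$, it also holds with probability tending to one for a *random design*, by which we mean an i.i.d. sample from a density bounded away from zero and infinity. We then argue conditionally on the design.

Assumption (A3) identifies the model. Appendix C verifies it for covariates of the form trend plus noise, with any bounded trend. No tail assumption is added to the model.

#### 2.3.1 Global estimation

Let $x_n=\max_i\|X_i\|$, with $x_n=0$ if $p=0$. Let $k_j(u)$ be the number of nonzero coefficients of $u$ at level $j$, and define
$$r_n^2=\inf_{u\in V}\Big\{\|u-f_0\|_n^2+\sum_{j=j_0}^{j_1-1}\sum_{k\le k_j(u)}\lambda_{jk}^2\Big\}+2^{j_0}\lambda^2+\frac pn .$$

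**Theorem 1.** *Assume (A1)–(A3) and $x_nr_n\to0$. There are constants $A_0$ and $C$, depending only on $b$, $B$ and the wavelet, such that the following holds for either penalty and any fixed $A\ge A_0$. With probability tending to one, (1) has a unique maximizer and*
$$\|\hat f\|_\infty\le C .$$
*Moreover,*
$$\|\hat f-f_0\|_n+\|\hat\beta-\beta_0\|=O_P(r_n).$$

For $p=0$ this applies to every bounded $f_0$. From now on $A\ge A_0$.

**Corollary 1.** *Assume (A1)–(A3) and $f_0\in\mathcal B^s_\pi(L)$, with $s>0$ and $\pi>2/(2s+1)$. Suppose that $s>1/\pi$ or that the design is random. Put*
$$v_n=n^{-s/(2s+1)}\ \text{ for (S)},\qquad v_n=(\log n/n)^{s/(2s+1)}\ \text{ for (L)}.$$
*If $x_n(v_n+\sqrt{p/n})\to0$, then, uniformly over these $f_0$,*
$$\|\hat f-f_0\|_n+\|\hat\beta-\beta_0\|=O_P\big(v_n+\sqrt{p/n}\big).$$

The condition $s>1/\pi$ serves to control the values of $f_0$ on a fixed design. For covariates with bounded entries, the corollary allows $p=o(\min(\sqrt n,v_n^{-2}))$.

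#### 2.3.2 Pointwise estimation

For $\alpha>0$, define the approximation error near $t$ at resolution $j$ by
$$D_j(t)=\sup_x\ \exp\{-\alpha2^jd(x,t)/2\}\,|f_0(x)-\Pi_jf_0(x)| .$$

**Theorem 2.** *Under the assumptions of Theorem 1, use penalty (L). There are $\alpha,C>0$, depending only on $b$, $B$ and the wavelet, such that with probability tending to one, simultaneously for all $t$,*
$$|\hat f(t)-f_0(t)|\le C\min_{j_0\le j\le j_1}\big\{D_j(t)+\lambda2^{j/2}\big\}+Cx_n\|\hat\beta-\beta_0\| .$$

Thus one global penalty selects the best resolution at each point. The influence of a singularity of $f_0$ on the first term decays exponentially with distance. The offsets $X_i^T\beta_0$ may be any bounded sequence.

**Corollary 2.** *Assume (A1)–(A3), with $p$ fixed and $x_n$ bounded, and use (L). Let $f_0\in\mathcal B^s_\pi(L)$ with $s>1/\pi$. For $1\le q\le\infty$,*
$$\|\hat f-f_0\|_q=O_P\big((\log n/n)^{\varrho}\big),\qquad \varrho=\min\Big\{\frac s{2s+1},\ \frac{s-1/\pi+1/q}{2(s-1/\pi)+1}\Big\},$$
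*with an additional factor $(\log n)^{1/q}$ when $q=\pi(2s+1)$.*

For fixed $p$, the rate of (S) in Corollary 1 is minimax for $f_0$. So are the rates of Corollary 2, logarithm included, when $q=\infty$ or $q>\pi(2s+1)$. Indeed, the classical lower bounds (Härdle et al., 1998, Chapter 10) use bounded wavelet perturbations that lie in $V$. By Lemma 1 below, the Kullback–Leibler divergence between two of them is at most $Cn\|f-f'\|_2^2$ in our model.

**Remark.** The proofs use only that $b$ is $C^3$ with $\ddot b>0$, and that the errors $Y_i-\dot b(\eta_i)$ are centered and uniformly sub-exponential. Corollary 2 therefore extends to families with a restricted domain, such as the gamma and negative binomial, if the $\eta_i$ stay in a compact subset of its interior. To see this, modify $b$ outside a neighbourhood of that set. By the case $q=\infty$, the fitted predictors stay in the neighbourhood. By concavity they maximize the original criterion.

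#### 2.3.3 The linear part

Let $\mathrm{osc}(F;t,\ell)$ be the oscillation of $F$ on the arc of radius $\ell$ around $t$.

**(A4)** The dimension $p$ is fixed and $X_i=g(t_i)+\xi_i$. The $\xi_i$ are i.i.d., centered, bounded and independent of the design, with nonsingular covariance. For some $\gamma>1/2$, each $F\in\{f_0,g_1,\dots,g_p\}$ is bounded and satisfies
$$\int\mathrm{osc}(F;t,\ell)\,dt\le L\ell^\gamma\quad\text{for all }\ell>0. \tag{2}$$

Condition (2) holds for functions of bounded variation, hence for polynomial trends. It also holds on $\mathcal B^s_\pi(L)$ when $s>\max(1/2,1/\pi)$; see Appendix C. Set
$$w_i^0=\ddot b(\eta_i),\qquad \tilde X_i=X_i-\frac{E[w_i^0X_i]}{E[w_i^0]},\qquad I_n=\frac1n\sum_iE\big[w_i^0\tilde X_i\tilde X_i^T\big].$$

**Theorem 3.** *Under (A1), (A2) and (A4), for either penalty,*
$$\sqrt n\,I_n^{1/2}(\hat\beta-\beta_0)\Longrightarrow\mathcal N(0,\mathrm{Id}_p).$$

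The matrix $I_n$ is the semiparametric information, as in Mammen and van de Geer (1997). Efficiency is reached by the adaptive maximizer itself, with no debiasing step. Leaving a growing number of coarse levels untouched is a device known in density estimation (Giné and Nickl, 2009).

We do not claim that (2) is the weakest condition under which some other estimator is efficient. We also assume bounded $\xi_i$, where Gannaz allows sub-Gaussian ones.

## 3 Algorithm and examples

### 3.1 Algorithm

Criterion (1) is a concave function of $p+m$ variables, and can be maximized by proximal gradient ascent with backtracking. The proximal map is soft thresholding for (L). For (S) it is the sorting algorithm of Bogdan et al. (2015). No projection on a sup-norm ball is needed.

### 3.2 Example 1: Poisson distribution

Gannaz suggested that her theorem might extend to exponential tails. With all fine levels kept and her threshold, it does not.

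**Proposition 1.** *Let $p=0$, $f_0=0$, $n=2^J$, and let the responses be Poisson. Maximize $\sum_i(Y_if_i-\exp f_i)-c_0\sqrt{\log n}\sum|\theta_{jk}|$ over $f\in\mathbb R^n$. Here $\theta_{jk}$ are the detail coefficients of an orthogonal discrete wavelet transform with a fixed finite filter. For every $c_0>0$, with or without a constraint $\|f\|_\infty\le C_\infty$, $C_\infty>0$, any maximizer satisfies $\|\hat f-f_0\|_n^2\ge n^{-o(1)}$ with probability tending to one.*

*Proof.* Choose $cn$ finest-level basis vectors $e$ with disjoint supports. The event $|e^TY|>2c_0\sqrt{\log n}$ occurs if one suitable count equals $\lceil C\sqrt{\log n}\rceil$ and the others on the support vanish. Its probability is at least $\exp(-C'\sqrt{\log n}\log\log n)$. By independence, it occurs for $n^{1-o(1)}$ of the vectors, with probability tending to one.

Suppose $|\hat f|<\min(1,C_\infty)$ on the support of such a vector. Perturbing in the directions $\pm e$ gives $|e^T(Y-\exp\hat f)|\le c_0\sqrt{\log n}$. Since $e^T\exp\hat f$ is bounded, this is impossible for large $n$. Each such support therefore contains an error of at least $\min(1,C_\infty)$. ∎

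### 3.3 Example 2: Binomial distribution

The coarse level cannot stay fixed, even when the covariate has no trend.

**Proposition 2.** *Consider logistic regression on an equidistant design, with i.i.d. signs $X_i=\pm1$ of mean zero and $\beta_0\ne0$. Use (L) with $j_0$ fixed. Let $f_0=a_0\psi_{j_00}$, with $a_0>0$ small and fixed. Then, for some $c>0$, $|\hat\beta-\beta_0|\ge c\sqrt{\log n/n}$ with probability tending to one.*

The proof is in Appendix C.

## Conclusion

On a suitable range of levels, wavelet penalized likelihood needs no sup-norm constraint, no sub-Gaussian tails and no equidistant design. The $\ell^1$ penalty adapts pointwise and in sup-norm, the sorted penalty gives the exact quadratic rate, and both estimate the linear part efficiently. We have not obtained the two exact rates for $f_0$ with a single penalty. As in Gannaz's theorem, the constant $A_0$ depends on the noise level, and its data-driven choice remains to be studied.

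# Appendix

Appendix A controls the design and the noise. Appendix B treats the nonparametric part, and Appendix C the linear part.

Throughout, $n$ is large. The positive constants $c,C$ depend on $b$, $B$ and the wavelet. In the corollaries and Appendix C they may also depend on $A$ and on the fixed parameters of the statement. We write $\mu_i=\dot b(\eta_i)$ and $\varepsilon_i=Y_i-\mu_i$. Note that $m\ell_n\to0$ and $\lambda\sqrt m\to0$.

## A Control of the design and of the noise

Put $\Phi_k=m^{-1/2}\varphi_{j_1k}$. Then $\sum_k\Phi_k=1$, and every $u\in V$ equals $\sum_kc_k\Phi_k$ with $c_k=m\int u\Phi_k$. Let $\|F\|_{n,q}=(P_n|F|^q)^{1/q}$.

**Lemma 1.** *Let $q\in\{1,2\}$.*

*(a) For Lipschitz $F$,*
$$\|F\|_{n,q}\le C(\|F\|_q+\ell_n\|F'\|_q),\qquad\|F\|_q\le C(\|F\|_{n,q}+\ell_n\|F'\|_q).$$

*(b) If $u\in V$ and $\log\sigma$ is $m$-Lipschitz, then $\|(\sigma u)'\|_q\le Cm\|\sigma u\|_q$ and*
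$$\|\sigma u\|_{n,q}^q\asymp\|\sigma u\|_q^q\asymp m^{-1}\sum_k\sigma(k/m)^q|c_k|^q .$$

*Proof.* Partition the circle into arcs $I$ with lengths in $[\ell_n,2\ell_n]$. For $x,y\in I$,
$$|F(x)|^q\le2|F(y)|^q+2|I|^{q-1}\int_I|F'|^q .$$
Average one variable over the design points in $I$ and the other over $I$. Summing and using (A2) gives (a).

In (b), $\sigma$ varies by a bounded factor on each support of $\Phi_k$, and these supports have bounded overlap. The formulas for $u$ and $c_k$ then give the second equivalence. The derivative bound follows from $|\Phi_k'|\le Cm$ and $|\sigma'|\le m\sigma$. The first equivalence follows from (a) and $m\ell_n\to0$. ∎

For $e\in V$ put $Z_e=P_n[\varepsilon e]$, and let $Z_j=(Z_{\psi_{jk}})_k$. Define
$$\Omega=\big\{|Z_{\varphi_{j_0k}}|\le\lambda/2\ \text{ and }\ |Z_j|_{(k)}\le\lambda_{jk}/2\ \text{ for all }k\text{ and }j_0\le j<j_1\big\}.$$

**Lemma 2.** *If $A_0$ is large enough, $P(\Omega)\to1$.*

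*Proof.* By (A1), $E\exp(x\varepsilon_i)\le\exp(Cx^2)$ for $|x|\le c$. Each basis function satisfies $\|e\|_n\le C$ and $\|e\|_\infty\le C\sqrt m\le C\sqrt n/\log n$. Chernoff's bound gives
$$P(\sqrt n|Z_e|>x)\le2\exp(-cx^2),\qquad0\le x\le\log n .$$
A union bound handles the scaling functions and penalty (L), even for fixed $j_0$.

For (S), split level $j$ into residue classes modulo a fixed power of two $K>2S$. Within a class the supports are disjoint, so the variables are independent. If $|Z_j|_{(k)}>\lambda_{jk}/2$, some class contains $k'=\lceil k/K\rceil$ exceedances. With $Q=\exp(1)2^j/k$, this has probability at most
$$K\binom{2^j}{k'}\big(2Q^{-cA^2/4}\big)^{k'}\le K\big(2KQ^{1-cA^2/4}\big)^{k'}\le KQ^{-k}\le Kk2^{-j}\exp(-k)$$
for large $A_0$. The sum over $k$ and $j\ge j_0$ is $O(2^{-j_0})$. ∎

We also need the expansion of $\varphi_{jk}$, $j_0\le j\le j_1$, in the basis of $V$. At each level $l\le j$ it has boundedly many nonzero coefficients, each at most $C2^{(l-j)/2}$ in absolute value. Their absolute sum is bounded. Hence, for any linear form $\mathcal L$ on $V$,
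$$|\mathcal L(e)|\le2\lambda\text{ on the basis of }V\quad\Longrightarrow\quad|\mathcal L(\varphi_{jk})|\le C\lambda\ \text{ for }j_0\le j\le j_1. \tag{3}$$

## B Estimation of the nonparametric part

### B.1 A maximum principle

**Lemma 3.** *Let $|o_i|\le2B$ and $\rho_i(x)=\dot b(o_i+x)-\mu_i$. There are $\alpha_0,C>0$ such that every $u\in V$ satisfying*
$$\max_k|P_n[\rho(u)\Phi_k]|\le\alpha_0/m \tag{4}$$
*has $\|u\|_\infty\le C$.*

We test (4) against a localized copy of $u$. The localization error involves $|\rho(u)|$, which may grow much faster in one direction than in the other. A second, positive test function transfers this error to the weaker direction. The positivity of slowly varying sums of scaling functions was used by Walter and Shen (1998).

*Proof.* Write $\rho=(\rho_i(u(t_i)))_i$ and $M=\max_k|c_k|=|c_{k_0}|$. Let $c_1=1/(4\|\varphi\|_1)$ and $T=c_1\kappa M$. The small constants $\kappa$ and $\alpha_0$ are chosen at the end; until then $c,C$ do not depend on them. We may assume $T\ge6B$, since otherwise $M$ is already bounded.

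**Properties of $\rho_i$.** We have $x\rho_i(x)\ge0$ for $|x|\ge4B$, and $x\rho_i(x)\ge-C$ for all $x$. Put
$$\bar\rho_\pm=\max_i|\rho_i(\pm T)|,\qquad\bar\rho=\min(\bar\rho_+,\bar\rho_-).$$
Strict monotonicity of $\dot b$ gives $\bar\rho\ge c$. For $x\ge2T$,
$$\rho_i(x)\ge\dot b(T+2B)-\dot b(2B)\ge\max(c,\bar\rho_+-C)\ge c'\bar\rho_+ .$$
The same argument applies to negative $x$. Thus
$$|\rho_i(x)|\ge c\bar\rho\quad\text{for }|x|\ge2T. \tag{5}$$
By symmetry, assume $\bar\rho=\bar\rho_-$.

**Two test functions.** Define
$$\omega(x)=\exp\{-\alpha_0md(x,k_0/m)\},\qquad\omega_k=\omega(k/m),$$
$$\zeta(x)=\sum_k\omega_k|c_k|\exp\{-\chi md(x,k/m)\},\qquad\Sigma=m^{-1}\sum_k\omega_k|c_k| .$$
The function $\log\zeta$ is $\chi m$-Lipschitz, and $\sum_k\Phi_k=1$. We can therefore fix $\chi>0$, depending only on $\varphi$, such that
$$\tilde\zeta:=\sum_k\zeta(k/m)\Phi_k\quad\text{satisfies}\quad\zeta/2\le\tilde\zeta\le3\zeta/2 .$$
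Take $\alpha_0\le\chi/2$. Geometric summation and (A2) give
$$\zeta\le CM\omega,\qquad P_n\zeta+m^{-1}\sum_k\zeta(k/m)\le C\Sigma,\qquad P_n\omega\le C/(\alpha_0m).$$

Let $v=\sum_k\omega_kc_k\Phi_k$ and
$$G=P_n[\omega u\rho\,1\{|u|>T\}]\ge0 .$$
We have $|v-\omega u|\le C\alpha_0\zeta$, and (4) gives $|P_n[\rho v]|\le\alpha_0\Sigma$. Hence
$$G-\frac C{\alpha_0m}\le P_n[\omega u\rho]\le\alpha_0\Sigma+C\alpha_0P_n[\zeta|\rho|]. \tag{6}$$

Let $\rho^-=\max(-\rho,0)$, so that $|\rho|=\rho+2\rho^-$. Where $u\ge-T$, we have $\rho^-\le\bar\rho$. Where $u<-T$, we have $\rho^-\le u\rho/T$. Also, (4) gives $|P_n[\rho\tilde\zeta]|\le C\Sigma$. Therefore
$$P_n[\zeta|\rho|]\le2P_n[\tilde\zeta|\rho|]\le C\Sigma+6P_n[\zeta\rho^-]\le C\bar\rho\Sigma+CG/\kappa .$$
If $\alpha_0\le c\kappa$, the last term is absorbed in (6), and
$$G\le C\bar\rho\Big(\alpha_0\Sigma+\frac1{\alpha_0m}\Big). \tag{7}$$

**A lower bound for $G$.** Let $\mathcal K=\{k:|c_k|\ge\kappa M\}$ and $W=\sum_{k\in\mathcal K}\omega_k$. Then
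$$m\Sigma\le MW+C\kappa M/\alpha_0 .$$
Since $c_k=m\int u\Phi_k$, some point of the support of $\Phi_k$ has $|u|\ge4c_1|c_k|$. Moreover $|u'|\le CMm$. For $k\in\mathcal K$ there is thus an arc of length $c|c_k|/(Mm)$, within distance $C/m$ of $k/m$, on which $|u|\ge2c_1|c_k|\ge2T$.

For fixed $\kappa$ and large $n$, these arcs are longer than $\ell_n$. They have bounded overlap. By (A2) and (5),
$$G\ge\frac{c\bar\rho}{mM}\sum_{k\in\mathcal K}\omega_kc_k^2\ge\frac{c\bar\rho M}{m}\max(1,\kappa^2W),$$
where the term $1$ comes from $k=k_0$. Comparison with (7) yields
$$M(1+\kappa^2W)\le C_1(\alpha_0MW+\kappa M+1/\alpha_0)$$
for some $C_1\ge1$. Choose $\kappa=1/(2C_1)$, and then $\alpha_0\le\kappa^2/C_1$ satisfying the earlier restrictions. It follows that $M\le2C_1/\alpha_0$. Finally $\|u\|_\infty\le CM$. ∎

### B.2 Proof of Theorem 1

Work on $\Omega$. First restrict $\beta$ to the ball $x_n\|\beta-\beta_0\|\le1$, on which $o_i=X_i^T\beta$ satisfies $|o_i|\le2B$.

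**Existence and boundedness.** The tangents to $b$ at $\pm3B$ show that $b(o_i+x)-\mu_ix\ge c|x|-C$. By (3) and Lemma 1,
$$|P_n[\varepsilon u]|\le C\lambda\sqrt m\,P_n|u|=o(1)P_n|u|,\qquad u\in V.$$
So $-K_n$ is coercive in $f$, and a restricted maximizer $(\hat\beta,\hat f)$ exists.

Let $\hat\mu=\dot b(X^T\hat\beta+\hat f)$, and put
$$z_e=P_n[(Y-\hat\mu)e],\qquad R_e=P_n[(\hat\mu-\mu)e]=Z_e-z_e .$$
Optimality in $f$ gives
$$z_{\varphi_{j_0k}}=0,\qquad|z_{\psi_{jk}}|\le\lambda. \tag{8}$$
By (3),
$$|R_{\varphi_{jk}}|\le C\lambda\qquad(j_0\le j\le j_1). \tag{9}$$
At level $j_1$ this implies (4), because $\lambda\sqrt m\to0$. Lemma 3 gives $\|\hat f\|_\infty\le C$. With $\delta=\hat\beta-\beta_0$, the mean value theorem now gives
$$\hat\mu_i-\mu_i=w_i\big(X_i^T\delta+\hat f(t_i)-f_0(t_i)\big),\qquad c\le w_i\le C. \tag{10}$$

**The penalty.** Choose $f^*\in V$ attaining the infimum in $r_n^2$ up to an additive $r_n^2$. Write $k_j=k_j(f^*)$ and $\Delta=\hat f-f^*$, and let $\Delta_{jk}$ be the coefficients of $\Delta$. We use the rearrangement argument of Bellec, Lecué and Tsybakov (2018).

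At level $j$, enumerate the indices as $\iota(1),\iota(2),\dots$. List first the support of $f^*$, by decreasing absolute coefficient of $f^*$. Then list the other indices, by decreasing $|\Delta_{jk}|$. The sorted norm is a maximum over enumerations. Hence level $j$ contributes to $\mathrm{Pen}(f^*)-\mathrm{Pen}(\hat f)$ at most
$$\sum_{k\le k_j}\lambda_{jk}|\Delta_{j\iota(k)}|-\sum_{k>k_j}\lambda_{jk}|\Delta_{j\iota(k)}| .$$
For $k>k_j$ we have $|\Delta_{j\iota(k)}|\ge|\Delta_j|_{(k)}$. By Cauchy–Schwarz,
$$\mathrm{Pen}(\Delta)+\mathrm{Pen}(f^*)-\mathrm{Pen}(\hat f)\le2\Big(\sum_j\sum_{k\le k_j}\lambda_{jk}^2\Big)^{1/2}\|\Delta\|_2\le Cr_n\|\Delta\|_2 .$$
On $\Omega$, the rearrangement inequality also gives
$$P_n[\varepsilon\Delta]\le\tfrac12\mathrm{Pen}(\Delta)+\lambda2^{j_0/2}\|\Delta\|_2 .$$

**Conclusion.** First-order optimality in the direction of $(\beta_0,f^*)$ reads
$$P_n[(\hat\mu-Y)(X^T\delta+\Delta)]\le\mathrm{Pen}(f^*)-\mathrm{Pen}(\hat f).$$
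Together with (10) and the last two bounds, this gives
$$c\|X^T\delta+\Delta\|_n^2+\tfrac12\mathrm{Pen}(\Delta)\le Cr_n^2+Cr_n\|\Delta\|_2+\|P_n[\varepsilon X]\|\,\|\delta\| .$$
By (A3) and Lemma 1, $\|\delta\|+\|\Delta\|_2\le C\|X^T\delta+\Delta\|_n$. Also $E\|P_n[\varepsilon X]\|^2\le Cp/n$. Therefore
$$\|\delta\|^2+\|\Delta\|_2^2+\mathrm{Pen}(\Delta)=O_P(r_n^2). \tag{11}$$
This and Lemma 1 give the stated rate.

Since $x_nr_n\to0$, the restriction on $\beta$ is inactive with probability tending to one. By concavity the maximizer is then global. It is unique because $b$ is strictly convex and the map from $(\beta,f)$ to the predictors is injective. ∎

### B.3 Proof of Corollary 1

Let $d_{jk}$ be the supremum of $|f_0-\Pi_jf_0|$ on the $k$th dyadic arc of length $2^{-j}$. If $s>1/\pi$, then
$$d_{jk}\le C\sum_{l\ge j}2^{l/2}\max_{k'}|\theta_{lk'}|,$$
where the maximum is over wavelets meeting that arc. Each such wavelet meets boundedly many arcs. So the $l$th summand has $\ell^\pi$ norm in $k$ at most $C2^{-l(s-1/\pi)}$. Summing these norms, or their $\pi$th powers if $\pi<1$, gives
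$$\|(d_{jk})_k\|_\pi\le C2^{-j(s-1/\pi)}. \tag{12}$$

Put $\bar\pi=\min(\pi,2)$, so that $f_0\in\mathcal B^s_{\bar\pi}(L)$. We have
$$P_n|f_0-\Pi_{j_1}f_0|^{\bar\pi}=O_P(m^{-s\bar\pi}).$$
For $s>1/\pi$, this follows from (12), (A2) and Jensen's inequality. For a random design, take expectations and use $\|\sum_k\theta_{lk}\psi_{lk}\|_{\bar\pi}\le C2^{-ls}$. Since $f_0-\Pi_{j_1}f_0$ is bounded and $s\bar\pi>2s/(2s+1)$, we get $\|f_0-\Pi_{j_1}f_0\|_n=o_P(v_n)$.

Let $\tau=n^{-1/2}$ for (S) and $\tau=\lambda$ for (L). Obtain $u$ from $\Pi_{j_1}f_0$ by deleting the penalized coefficients smaller than $\tau$ in absolute value. Set $2^{j_*}=\tau^{-2/(2s+1)}$ and $a=\bar\pi(s+1/2)-1>0$. Then
$$\sum_k\min(1,\theta_{jk}^2/\tau^2)\le\nu_j:=\min\big(2^j,C2^{j_*-a(j-j_*)}\big),\qquad\sum_j\nu_j\le C2^{j_*}.$$
Thus $k_j(u)\le\nu_j$, and Lemma 1 gives $\|u-\Pi_{j_1}f_0\|_n^2\le C\tau^22^{j_*}$.

For (L), the penalty term in $r_n^2$ is at most $\lambda^2\sum_j\nu_j$. For (S), it is at most
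$$\frac Cn\sum_j\nu_j\big(2+\log(2^j/\nu_j)\big)\le\frac{C2^{j_*}}n .$$
Finally $\tau^22^{j_*}\asymp v_n^2$ and $2^{j_0}\lambda^2=n^{-1+o(1)}$. Apply Theorem 1. ∎

### B.4 Proof of Theorem 2

We conjugate by an exponential weight, as in Combes and Thomas (1973). We also give the weight a small power singularity, in the spirit of Morrey estimates for elliptic equations. The singularity makes the local energy decay across scales, until it is too small to activate any wavelet.

Work on the event where (8)–(10) hold. Let $\alpha\in(0,1/8]$, to be fixed below. Fix $t$ and $j'\in[j_0,j_1]$, and put
$$H=D_{j'}(t)+\lambda2^{j'/2}+x_n\|\delta\| .$$
Let $j$ be the largest integer in $[j',j_1]$ with $\lambda2^{j/2}\le H$. Then
$$\lambda\le H2^{-j/2},\qquad\text{and}\qquad H2^{-j/2}\le\sqrt2\lambda\ \text{ if }j<j_1. \tag{13}$$
In this proof set $\Delta=\hat f-\Pi_{j'}f_0$ and $F_i=(\Pi_{j'}f_0-f_0)(t_i)+X_i^T\delta$. Thus
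$$\hat\mu-\mu=w(\Delta+F),\qquad|F_i|\le H\exp\{\alpha2^jd(t_i,t)/2\}.$$
It suffices to prove $|\Delta(t)|\le CH$.

Expand $\Delta=\sum_e\Delta_ee$ in the orthonormal basis formed by the $\varphi_{jk}$ and the $\psi_{lk}$, $j\le l<j_1$. For these wavelets, $\Delta_e$ is the coefficient of $\hat f$. If it is nonzero, then $z_e=\lambda\,\mathrm{sign}\,\Delta_e$. On $\Omega$ we therefore have, for each such wavelet,
$$R_e\Delta_e\le0,\qquad\text{and}\qquad\Delta_e\ne0\ \Longrightarrow\ |R_e|\ge\lambda/2. \tag{14}$$

**Step 1: comparison of two weights.** For $e$ with indices $(l,k)$, put $d_e=d(k2^{-l},t)$. Define
$$\sigma(x)=\big[2^j(d(x,t)+1/m)\big]^{-\alpha}\exp\{-\alpha2^jd(x,t)\},$$
$$\sigma_e=\big[2^j(d_e+S2^{-l}+1/m)\big]^{-\alpha}\exp\{-\alpha2^jd_e\}.$$
Let
$$a_e=\sigma_e\Delta_e,\qquad U=\sum_ea_ee,\qquad v=\sum_e\sigma_e^2\Delta_ee\in V.$$
We claim that
$$\|\sigma\Delta-U\|_2+\|v/\sigma-U\|_2\le C\alpha\|a\|, \tag{15}$$
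with $C$ depending only on the wavelet.

Write $y_l=2^ld(x,t)$. On the support of $e$,
$$|\log(\sigma(x)/\sigma_e)|\le\alpha\big\{S2^{j-l}+\log(1+2S/y_l)\big\}.$$
Use $|\exp(z)-1|\le|z|\exp|z|$ and $\alpha\le1/8$ to get
$$|(\sigma/\sigma_e)^{\pm1}-1|\le C\alpha\{2^{j-l}+\Gamma(y_l)\},\qquad\Gamma(y)=\min(y^{-1},y^{-1/4}).$$
Let $T_l=\sum|a_e||e|$, summed over the elements of level $l$. Both functions in (15) are bounded in absolute value by
$$C\alpha\sum_l\{2^{j-l}+\Gamma(y_l)\}T_l .$$
Bounded overlap gives $T_l^2\le C2^l\sum a_e^21_{\mathrm{supp}\,e}$, with the same range of summation. Hence $\|\sum_l2^{j-l}T_l\|_2\le C\|a\|$.

For the other sum, factor
$$\Gamma(y)^2=\min(y^{1/4},y^{-2})\cdot\max(y^{-3/4},1).$$
The first factor has a bounded sum along any dyadic sequence. By Cauchy–Schwarz,
$$\Big\|\sum_l\Gamma(y_l)T_l\Big\|_2^2\le C\sum_ea_e^2\,2^l\int_{\mathrm{supp}\,e}\max(y_l^{-3/4},1)\,dx\le C\|a\|^2,$$
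where $l$ is the level of $e$. This proves (15).

**Step 2: the energy bound.** Both $\log\sigma$ and $\log(1/\sigma)$ are $m$-Lipschitz, and $\|U\|_2=\|a\|$. For small $\alpha$, (15) and Lemma 1 give
$$\|\sigma\Delta\|_n\asymp\|a\|,\qquad\|v/\sigma\|_n\le C\|a\|,\qquad\|\sigma\Delta-v/\sigma\|_n\le C(\alpha+m\ell_n)\|a\| .$$
Since $c\le w\le C$, we can now fix $\alpha$ so that
$$P_n[w\Delta v]=P_n[w(\sigma\Delta)(v/\sigma)]\ge c\|a\|^2. \tag{16}$$
No regularity of $w$ has been used.

On the other hand, (9) and (14) give
$$P_n[w(\Delta+F)v]=\sum_e\sigma_e^2\Delta_eR_e\le C\lambda\sum_k\sigma_{\varphi_{jk}}|a_{\varphi_{jk}}|\le C\lambda\|a\| .$$
The last step uses $\sigma_{\varphi_{jk}}\le\exp\{-\alpha2^jd(k2^{-j},t)\}$. Applying (A2) on arcs of length $1/m$, we also have
$$\|\sigma F\|_n^2\le CH^2\int_{\mathbb R}|2^jx|^{-2\alpha}\exp(-\alpha2^j|x|)\,dx\le CH^22^{-j}.$$
Since $|P_n[wFv]|\le C\|\sigma F\|_n\|a\|$, relations (13) and (16) yield
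$$\|a\|+\|\sigma(\Delta+F)\|_n\le CH2^{-j/2}. \tag{17}$$

**Step 3: fine wavelets vanish at $t$.** Suppose $j<j_1$, and let $e$ be a wavelet of level $l\ge j$ with $e(t)\ne0$. On its support, $\sigma\ge c2^{\alpha(l-j)}$. By (13) and (17),
$$|R_e|\le C2^{-\alpha(l-j)}\|\sigma(\Delta+F)\|_n\|e\|_n\le C\lambda2^{-\alpha(l-j)} .$$
By (14), $\Delta_e=0$ whenever $l\ge j+l_0$, for a constant $l_0$. If $j=j_1$, the expansion contains no wavelets at all.

In both cases only boundedly many terms contribute to $\Delta(t)$. Each has $|e(t)|\le C2^{j/2}$ and $\sigma_e\ge c$. Hence $|\Delta(t)|\le C2^{j/2}\|a\|\le CH$. The argument is deterministic on one event, so it holds for all $t$ and $j'$. ∎

### B.5 Proof of Corollary 2

We integrate the pointwise bound, following Lepski, Mammen and Spokoiny (1997). By Corollary 1, $x_n\|\delta\|$ is at most of the required order. From (12),
$$\|D_j\|_\pi\le C2^{-js},\qquad\|D_j\|_\infty\le C2^{-j(s-1/\pi)}.$$
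Let $j(t)$ be the least $j\ge j_0$ with $D_j(t)\le\lambda2^{j/2}$. The second bound gives $j(t)\le j^*$, where
$$2^{j^*}\asymp\lambda^{-1/(s-1/\pi+1/2)}=o(m).$$
The minimum in Theorem 2 is at most $2\lambda2^{j(t)/2}$. This settles the cases $q=\infty$ and $\pi=\infty$.

Otherwise, Markov's inequality applied to $D_{j-1}$ gives
$$\int(\lambda2^{j(t)/2})^q\,dt\le C\sum_{j_0\le j\le j^*}\lambda^q2^{jq/2}\min\big\{1,(\lambda2^{j(s+1/2)})^{-\pi}\big\}.$$
If $q<\pi(2s+1)$, the sum is $O(\lambda^{2sq/(2s+1)})$. If $q>\pi(2s+1)$, it is bounded by a constant times its last term, which has order $\lambda^{2\varrho q}$. At equality it is $O(\lambda^{2\varrho q}\log n)$. ∎

## C Estimation of the linear part

### C.1 The assumptions

**Assumption (A3).** Let $\mathbf G$ and $\Xi$ be the matrices with rows $g(t_i)^T$ and $\xi_i^T$. Let $\mathbf P$ be the orthogonal projection of $\mathbb R^n$ on the sampled space $V$. Moment calculations give
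$$n^{-1}\mathbf G^T(\mathrm{Id}-\mathbf P)\Xi=O_P(n^{-1/2}),\qquad n^{-1}\Xi^T\mathbf P\Xi=O_P(m/n).$$
The Gram matrix of the projected covariates $(\mathrm{Id}-\mathbf P)(\mathbf G+\Xi)$, divided by $n$, is thus at least $\mathrm{Var}(\xi_1)+o_P(1)$. So (A3) holds with probability tending to one, for a suitable constant. That constant plays no part in Lemma 2, hence none in $A_0$.

**Besov balls satisfy (2).** If $s>\max(1/2,1/\pi)$, then $\mathcal B^s_\pi(L)\subset\mathcal B^\gamma_2(L)$ for some $\gamma\in(1/2,1)$. By (12),
$$\int\mathrm{osc}(f_0;t,2^{-j})\,dt\le C2^{-j}\Big(\sum_kd_{jk}+\|(\Pi_jf_0)'\|_1\Big)\le C2^{-j\gamma}.$$

**Consequences of (2).** The wavelets have mean zero, and $\Pi_{j_1}$ is local and reproduces constants. Bounding coefficients and approximation errors by local oscillations, and using (A2), gives
$$\sum_k\Big|\int F\psi_{jk}\Big|\le C2^{-j(\gamma-1/2)},\qquad P_n|F-\Pi_{j_1}F|\le Cm^{-\gamma}. \tag{18}$$
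The calculation in B.3 therefore applies with $s=\gamma$ and $\bar\pi=1$. It gives $r_n=O(n^{-1/4-c})$.

### C.2 Proof of Theorem 3

We have $\tilde X_i=X_i-h(t_i)$, where
$$h=g+J(f_0+g^T\beta_0),\qquad J(x)=\frac{E[\xi_1\ddot b(x+\xi_1^T\beta_0)]}{E[\ddot b(x+\xi_1^T\beta_0)]}.$$
Since $J$ is smooth, the coordinates of $h$ are bounded and satisfy (2), hence (18). Let $h_{jk}$ be the wavelet coefficients of $h$, and put $\bar h=\Pi_{j_1}h$. Then $\|h-\bar h\|_n\le Cm^{-\gamma/2}=o(n^{-1/4})$.

By (10), (11) and Chebyshev's inequality,
$$P_n[(h-\bar h)(Y-\hat\mu)]=O_P\big(\|h-\bar h\|_n(n^{-1/2}+r_n)\big)=o_P(n^{-1/2}).$$
The score equation $P_n[X(Y-\hat\mu)]=0$ and (8) now give
$$P_n[\tilde X(Y-\hat\mu)]=-\sum_{j_0\le j<j_1}\sum_kh_{jk}z_{\psi_{jk}}+o_P(n^{-1/2}).$$
The fitted predictors are bounded, so Taylor's formula shows that the left side equals
$$P_n[\tilde X\varepsilon]-P_n[w^0\tilde XX^T]\delta-P_n[w^0\tilde X(\hat f-f_0)]+O_P(r_n^2).$$

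The vectors $w_i^0\tilde X_i$ are independent, bounded and centered. In particular $P_n[w^0\tilde XX^T]=I_n+o_P(1)$.

For the third term, write $\hat f-f_0=\Delta+(f^*-f_0)$ as in B.2. The function $f^*$ does not depend on the $\xi_i$, so $f^*-f_0$ contributes $O_P(r_n/\sqrt n)$. Hoeffding's inequality gives $\max_e\|P_n[w^0\tilde Xe]\|=O_P(\lambda)$ over the basis of $V$. The coefficients of $\Delta$ have absolute sum at most
$$2^{j_0/2}\|\Delta\|_2+\sqrt n\,\mathrm{Pen}(\Delta)/A .$$
By (11), $\Delta$ contributes $O_P(r_n^2\sqrt{\log n})=o_P(n^{-1/2})$. We conclude that
$$(I_n+o_P(1))\delta=P_n[\tilde X\varepsilon]+\sum_{j_0\le j<j_1}\sum_kh_{jk}z_{\psi_{jk}}+o_P(n^{-1/2}). \tag{19}$$

By (8) and (18), the double sum is $O(\lambda2^{-j_0(\gamma-1/2)})=o(n^{-1/2})$. The matrices $I_n$ are bounded and satisfy $I_n\succeq c\,\mathrm{Var}(\xi_1)$. The vector $\sqrt nP_n[\tilde X\varepsilon]$ has covariance $I_n$, and the $\tilde X_i\varepsilon_i$ have uniformly bounded fourth moments. Lyapunov's theorem completes the proof. ∎

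### C.3 Proof of Proposition 2

For penalty (L), the derivation of (19) does not require $j_0\to\infty$. In this example $h=J\circ f_0$. The logistic $\ddot b$ is even, so
$$J(0)=0,\qquad J'(0)=\dddot b(\beta_0)/\ddot b(\beta_0)\ne0 .$$
The function $h-J'(0)f_0$ has Lipschitz constant $O(a_0^2)$. Its wavelet coefficients therefore have absolute sum $O(a_0^2)$.

Since $f_0\in V$, Theorem 1 and Lemma 1 give $\|\hat f-f_0\|_2\to0$ in probability. So, with probability tending to one, the coefficient of $\hat f$ on $\psi_{j_00}$ is positive, and $z_{\psi_{j_00}}=\lambda$. The double sum in (19) is then
$$\lambda\{J'(0)a_0+O(a_0^2)\}.$$
For small fixed $a_0$ it has exact order $\lambda$, while the other terms on the right of (19) are $O_P(n^{-1/2})$. ∎
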